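# The Exact Overrun of the Investment Fund in Altăr's Model when Installed Capacities Cannot Be Given Up

Claude

*Autonomous unpublished manuscript*

*In Altăr's linear model, with fixed sites and divisible capacities, we seek one order of construction that reaches the optimum cost for every size of the fund. The extra investment that this needs in the worst case is determined exactly, for every list of specific investments. For m centres the worst factor is* $\mathrm e\,[1-(\pi^2/2)^{1/3}m^{-2/3}+o(m^{-2/3})]$.

An investment fund is usually released in instalments, and its final size may be unknown when building starts. Money already spent on a plant is not recovered if the plan is revised.

Altăr [1] showed how to distribute a given fund among the centres that make one product. His algorithm passes from one fund to another by moving production between centres. A larger fund may therefore require *less* capacity at some centre, and the optimum solutions cannot in general be built one after another. We ask what it costs to insist that capacities only grow.

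The first part of the paper states the problem. The second constructs a programme and proves that its guarantee cannot be improved, also when the requirements grow in an unknown way. The third evaluates the guarantee, and the fourth applies it to Altăr's example.

## 1. SETTING THE PROBLEM

The data are:

- $a_i\ge0$, the largest admissible capacity of centre $i=1,\dots,m$;
- $e_i\ge0$, its specific investment, which is zero for existing capacity;
- $b_j\ge0$, the requirement of user $j=1,\dots,n$, with $\sum b_j\le\sum a_i$;
- $C_{ij}$, the cost of one unit made at $i$ and delivered to $j$.

The distinct positive specific investments form a set $U=\{u_1<\dots<u_q\}$, assumed nonempty. We put $u_0=0$. An upright $\mathrm e$ denotes $2.718\ldots$

A *plan* is a matrix $x\ge0$ with

$$X_i:=\sum_j x_{ij}\le a_i,\qquad \sum_i x_{ij}=b_j. \tag{1.1}$$

Its cost is $Z(x)=\sum C_{ij}x_{ij}$ and its investment is $J(X)=\sum e_iX_i$. Model A of [1], in which the sites have already been chosen, asks for

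$$Z^*(I)=\min\{Z(x): x\text{ a plan},\ J(X)\le I\}. \tag{1.2}$$

A *programme* assigns to every fund $I$ for which (1.2) is feasible a plan $x(I)$ and installed capacities $Y(I)$ such that

$$X(I)\le Y(I)\le a,\qquad Z(x(I))\le Z^*(I),\qquad Y(I)\le Y(I')\ \text{ for } I\le I'. \tag{1.3}$$

It has *overrun* at most $\alpha$ if $J(Y(I))\le\alpha I$ for all such $I$. Capacity may stand idle, but it must be paid for. If money arrives at a constant rate, such a programme reaches every cost level at most $\alpha$ times as late as a plan designed for that level alone.

One could follow the optimum solutions and keep everything built on the way. This can give an overrun arbitrarily close to $m$: take one user with $b_1=1$, $a_i=1$, increasing but nearly equal $e_i$, and costs $\varepsilon^i$ with $\varepsilon$ small.

The known general method is due to Chrobak, Kenyon, Noga and Young [2]; see also [3]. They build the optimum solutions for a randomly shifted geometric sequence of *budgets*. With an average in place of the random choice, their argument gives overrun $\mathrm e$ in model A, whatever the $e_i$. They also prove that $\mathrm e$ is optimal for the underlying *online bidding* game.

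Azar, Cohen and Roytman [4] obtain the lower bound $\mathrm e$, and bounds for each list of machines, in a capital investment problem without capacity limits or transport. The works [5, 6] forbid overrun and accept a loss in the objective instead.

We shall bid on the *specific investments* instead of the budgets. The result is that, for each $U$, no arrangement of centres and users is worse than a single user.

## 2. CONSTRUCTION ALGORITHM

**Definition 2.1.** A *ladder* is a set $S=\{s_1<\dots<s_p\}\subseteq U$ with $s_p=u_q$. Its elements are *rungs*, and $s_0=0$. Put $c_S(0)=0$ and

$$c_S(u)=s_1+\dots+s_l\qquad\text{for } s_{l-1}<u\le s_l .$$

**Definition 2.2.** The minimum being taken over all probability distributions on ladders, let

$$\beta(U)=\min\ \max_{u\in U}\ \frac{\mathbb E\,c_S(u)}{u}.$$

This is the randomized bidding ratio of [2] for the universe $U$. It is the value of a linear program and involves none of $a$, $b$, $C$.

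The algorithm has three steps:

1. For each ladder of an optimal distribution, replace $e_i$ by $f_i=c_S(e_i)$.
2. Follow the optimum solutions of the modified model, keeping all capacity built.
3. Average the results over the ladders.

Random rounding of weights to avoid repeated small replacements is an idea used for matroid buyback in [7]. The first lemma is a path decomposition argument of the kind developed in [8].

**Lemma 2.1.** *Let $f\in\mathbb R^m$, $\lambda\ge\lambda'\ge0$ and $b\le b'$, with $\sum b'_j\le\sum a_i$. Let $x$ minimize $Z+\lambda f\cdot X$ among the plans for $b$. Among the minimizers of $Z+\lambda'f\cdot X$ for $b'$, let $x'$ be nearest to $x$ in the $\ell_1$ norm. Then, for every real $\varphi$,*

$$\sum_{i:\,f_i=\varphi}(X'_i-X_i)^+\ \le\ \sum_{i:\,f_i\ge\varphi}(X'_i-X_i). \tag{2.1}$$

*Proof.* Regard $x'-x$ as a flow between centres and users. Decompose it into weighted cycles and paths that agree with it in sign. The paths starting at centre $i$ have total weight $(X_i'-X_i)^+$. Each path ends at a user, or at a centre $k$ with $X'_k<X_k$.

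Let $d$ be the signed incidence matrix of a path from centre $i$ to centre $k$. For small $\varepsilon>0$, the matrix $x+\varepsilon d$ is a plan for $b$, because $X_i<X'_i\le a_i$. Likewise $x'-\varepsilon d$ is a plan for $b'$. It is nearer to $x$ than $x'$ is, so it is not a minimizer. Therefore

$$Z(d)+\lambda(f_i-f_k)\ \ge\ 0\ >\ Z(d)+\lambda'(f_i-f_k),$$

which forces $f_i>f_k$.

Every path thus makes a nonnegative contribution to the right side of (2.1). A path starting at a centre with $f_i=\varphi$ contributes its whole weight. ∎

**Lemma 2.2.** *Let $f_i=c_S(e_i)$. Suppose that every two consecutive vectors of a sequence $X^0=0,X^1,\dots,X^t$ satisfy (2.1). Then their coordinatewise maximum $Y$ satisfies*

$$J(Y)\le f\cdot X^t. \tag{2.2}$$

*Proof.* Let $M_l=\{i:s_{l-1}<e_i\le s_l\}$. On $M_l$ we have $f_i=s_1+\dots+s_l$, which increases strictly with $l$. Each $Y_i$ is at most the sum of the positive increments of $X_i$. Summing (2.1) along the sequence therefore gives

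$$\sum_{i\in M_l}Y_i\le\sum_{l'\ge l}\ \sum_{i\in M_{l'}}X_i^t .$$

Multiply by $s_l$ and sum over $l$. The left side becomes at least $J(Y)$, and the right side becomes $f\cdot X^t$. ∎

Note that the pair $(0,X^1)$ satisfies (2.1) for every $X^1\ge0$.

**Theorem 2.1 (fundamental).** *Fix the specific investments. For all $n,a,b,C$ there is a programme with overrun at most $\beta(U)$. For every $\alpha<\beta(U)$ there are data with one user for which no programme has overrun at most $\alpha$.*

*Proof. Construction.* Fix a ladder $S$ and let $f_i=c_S(e_i)$. The points $(f\cdot X,Z(x))$ of all plans form a convex polygon, possibly degenerate. Let $(F_t,Z_t)$, $t=1,\dots,N$, be its non-dominated vertices, with $F_1<\dots<F_N$.

There are numbers $\lambda_1>\dots>\lambda_N>0$ such that vertex $t$ is the unique minimizer of $Z+\lambda_tF$ over the polygon. Lemma 2.1, applied successively, gives plans $x^1,\dots,x^N$ at these vertices whose consecutive pairs satisfy (2.1).

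Define $x_S(F)$ by linear interpolation between the values $x_S(F_t)=x^t$, and put $x_S(F)=x^N$ for $F\ge F_N$. This plan is cheapest among those with $f\cdot X\le F$. Let

$$Y_S(F)=\max_{F_1\le F'\le F}X_S(F').$$

In each coordinate the maximum is attained at a vertex or at $F$. Inequality (2.1) is homogeneous in $X'-X$, so it also holds for an unfinished last step. Lemma 2.2 gives $J(Y_S(F))\le F$.

Now let $F_S(I)$ be the least $F\ge F_1$ with $Z(x_S(F))\le Z^*(I)$. It is nondecreasing in $I$. If $x^*$ is optimal in (1.2), then $F_S(I)\le\sum_i c_S(e_i)X_i^*$. Using an optimal distribution of ladders, put

$$x(I)=\mathbb E\,x_S(F_S(I)),\qquad Y(I)=\mathbb E\,Y_S(F_S(I)).$$

Conditions (1.1) and (1.3) are preserved by averaging, and

$$J(Y(I))\le\sum_i\mathbb E\,c_S(e_i)\,X_i^*\le\beta(U)\,I .$$

*Sharpness.* We first prove the following statement.

(∗) If $0\le y^1\le\dots\le y^q$ in $\mathbb R^q$ and $\sum_{l\ge k}y_l^k\ge1$ for each $k$, then some random ladder satisfies $\mathbb E\,c_S(u_k)\le\sum_l u_ly_l^k$ for each $k$.

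Choose rungs in stages $k=1,\dots,q$. At stage $k$, add one rung $\ge u_k$ if and only if there is none yet. We arrange that, after stage $k$, the probability $p_l$ that $u_l$ has been chosen is at most $y_l^k$.

Before stage $k$ at most one chosen rung is $\ge u_k$. A new rung is therefore needed with probability

$$1-\sum_{l\ge k}p_l\le\sum_{l\ge k}(y_l^k-p_l).$$

The terms on the right are nonnegative, so this probability can be distributed as required. The rungs chosen up to stage $k$ are exactly those counted in $c_S(u_k)$. This proves (∗).

Take one user with requirement 1. For each $k$, give one centre of specific investment $u_k$ the capacity bound 1 and the cost $\varepsilon^k$, where $0<\varepsilon<1$. Number these centres by $k$, and give all other centres the bound 0.

Since $Z^*(u_k)\le\varepsilon^k$, a programme at fund $u_k$ ships at most $\varepsilon$ from the centres $l<k$. Hence (∗) applies to $y^k=Y(u_k)/(1-\varepsilon)$. The overrun is therefore at least $(1-\varepsilon)\beta(U)$. ∎

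Altăr treats growing requirements by taking their average, and charges investment at an efficiency coefficient $E$. The same construction handles the growth directly, without a forecast. In the next theorem the $C_{ij}$ exclude the capital charge, which is levied on all installed capacity.

**Theorem 2.2.** *Suppose that feasible requirements $b^1\le b^2\le\cdots$ and coefficients $E_1\ge E_2\ge\dots\ge0$ are revealed one period at a time. One can choose in each period a plan $x^t$ for $b^t$ and capacities $Y^t$, nondecreasing in $t$, with $X^t\le Y^t\le a$ and*

$$Z(x^t)+E_tJ(Y^t)\le Z(x)+\beta(U)\,E_tJ(X)\quad\text{for every plan }x\text{ for }b^t. \tag{2.3}$$

*For $C\ge0$ the left side is thus at most $\beta(U)\min_x[Z(x)+E_tJ(X)]$. No smaller factor is valid for all data, even when the future is known.*

*Proof.* For each ladder, minimize $Z+E_tf\cdot X$ in period $t$, taking the minimizer nearest to the previous one. Keep all capacity built. By Lemmas 2.1 and 2.2,

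$$Z(x_S^t)+E_tJ(Y_S^t)\le Z(x_S^t)+E_tf\cdot X_S^t\le Z(x)+E_tf\cdot X .$$

Averaging gives (2.3).

For sharpness, use the one-user data above with costs $\varepsilon^{2k}$ and with $E_k=\varepsilon^{2k-1}$. The minimum in period $k$ is at most $\varepsilon^{2k-1}(u_k+\varepsilon)$. A factor $\alpha$ then forces $J(Y^k)\le\alpha(u_k+\varepsilon)$ and $\sum_{l\ge k}Y_l^k\ge1-O(\varepsilon)$. Rescale, apply (∗), and let $\varepsilon\to0$. ∎

**Remark.** It matters that the investment is made at the centres. Suppose instead that it is made on the arcs of a network, every arc having specific investment 1. Parallel routes of $1,2,\dots,q$ arcs then imitate the one-user data for $U=\{1,\dots,q\}$, and the necessary overrun tends to $\mathrm e$ by [2]. In model A, equal positive specific investments give $\beta=1$.

## 3. COMPUTATION OF THE OVERRUN

We use two standard tools for bidding: weak duality [2], and the representation of strategies by functions satisfying a delay relation (see [9]). Let $\lfloor z\rfloor$ denote the largest element of $U\cup\{0\}$ not exceeding $z$.

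**Lemma 3.1.** *If $P_0\ge P_1\ge\dots\ge P_q=0$, then*

$$\beta(U)\sum_{k=1}^qP_{k-1}(u_k-u_{k-1})\ \ge\ \min_{0=k_0<k_1<\dots<k_p=q}\ \sum_{l=1}^p u_{k_l}P_{k_{l-1}} . \tag{3.1}$$

*Proof.* Multiply $\mathbb E\,c_S(u_k)\le\beta(U)u_k$ by $P_{k-1}-P_k$ and sum over $k$. The rung $u_{k_l}$ is counted exactly for $k>k_{l-1}$. ∎

**Lemma 3.2.** *Let $z:\mathbb R\to(0,\infty)$ be a locally Lipschitz decreasing bijection with $-\alpha z'(t)\ge\lfloor z(t-1)\rfloor$ almost everywhere. Then $\beta(U)\le\alpha$.*

*Proof.* Take $\xi$ uniform in $[0,1)$. Let the rungs be the nonzero values $\lfloor z(t)\rfloor$ for $t\in\xi+\mathbb Z$. If $u=z(\tau)\in U$, every rung counted in $c_S(u)$ comes from some $t>\tau-1$. Hence

$$\mathbb E\,c_S(u)\le\int_{\tau-1}^\infty\lfloor z(t)\rfloor\,dt\le\alpha z(\tau).\qquad∎$$

The choice $z=\exp(-t)$ recovers the known bound $\beta(U)\le\mathrm e$.

**Theorem 3.1.** *If $q\le2$, or if $u_q\le(1+\sqrt2)u_1$, then*

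$$\beta(U)=\frac{u_q^2}{\sum_{k=1}^q u_k(u_k-u_{k-1})}. \tag{3.2}$$

*In particular, $\beta(U)\le4/3$ when $q=2$.*

*Proof.* Scale so that $u_q=1$, and let $R=\sum_{k=1}^{q-1}u_k(u_{k+1}-u_k)$. The right side of (3.2) is $\beta_0=1/(1-R)$.

Take $P_k=1-u_k$ in (3.1). The sum on the left is $1-R$. Each sum on the right is

$$\sum_l s_l(1-s_{l-1})\ge\sum_l(s_l-s_{l-1})=1.$$

Thus $\beta(U)\ge\beta_0$.

Conversely, give the ladder $\{u_k,1\}$ probability $\beta_0(u_{k+1}-u_k)$ for $1\le k<q$, and give $\{1\}$ the remainder. This is possible when $\beta_0(1-u_1)\le1$, that is, when $R\le u_1$. For $q\le2$ this condition is clear. For $u_1\ge\sqrt2-1$ it follows from $R\le(1-u_1^2)/2$. Then

$$\mathbb E\,c_S(u_k)=\beta_0R+1-\beta_0(1-u_k)=\beta_0u_k .$$

Finally, $R\le1/4$ when $q=2$. ∎

**Theorem 3.2.** *Let $\sigma=(\pi^2/2)^{1/3}$. As $q\to\infty$,*

$$\sup_{|U|\le q}\beta(U)=\mathrm e\left[1-(\sigma+o(1))\,q^{-2/3}\right].$$

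*Proof of the upper bound.* Fix $K\ge3$ and let $\delta>0$ be small. The constants in $O(\cdot)$ depend only on $K$. We construct a function $z$ for Lemma 3.2 with $\alpha=\exp(1-\delta)$. Write

$$-\frac{z'(t)}{z(t)}=1+v(t),\qquad \bar v(t)=\int_{t-1}^t v,\qquad g(t)=\min\Big\{K\delta,\ \ln\frac{z(t-1)}{\lfloor z(t-1)\rfloor}\Big\},$$

with $g=K\delta$ when the denominator vanishes. The inequality of Lemma 3.2 follows from

$$\ln(1+v)\ge\bar v+\delta-g. \tag{3.3}$$

For $t\le0$ take $v=-\sqrt{K\delta}$, with $z(0)=2\max U$. Then $g=K\delta$, and (3.3) holds because $v-\ln(1+v)=K\delta/2+O(\delta^{3/2})$.

For $t>0$ impose equality in (3.3). This means $-\alpha z'(t)=z(t-1)\exp(-g(t))$, which determines $z$ on successive unit intervals as long as it remains positive.

Let $T$ be the first time at which the continuous function

$$\bar v(t)=\ln\frac{z(t-1)}{z(t)}-1$$

has absolute value $2\sqrt{K\delta}$. The function $z$ cannot reach zero before $T$. If $T=\infty$, it satisfies all the conditions of Lemma 3.2. We show that $T<\infty$ forces $q$ to be large.

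Suppose then that $T<\infty$. For $t\le T$ we have $v=\bar v+O(\delta)$. Put

$$\eta(t)=2\int_0^1(1-s)\,v(t-s)\,ds .$$

Then $\eta'=2(v-\bar v)=O(\delta)$, and

$$\bar v(t)-\eta(t)=\int_0^1(2s-1)\,v(t-s)\,ds .$$

Substitute $v=\eta+(\bar v-\eta)+O(\delta)$ in the last integral. Its kernel has integral 0 and absolute integral $1/2$, so

$$\sup_{t\le T}|\bar v-\eta|\le\tfrac12\sup_{t\le T}|\bar v-\eta|+O(\delta).$$

Hence $v=\eta+O(\delta)$. Equality in (3.3) now gives, almost everywhere on $(0,T)$,

$$\eta'=2\big(v-\ln(1+v)+\delta-g\big)=\eta^2+2\delta-2g+O(\delta^{3/2}). \tag{3.4}$$

By (3.4), $\eta$ cannot fall below $-\sqrt{2K\delta}$. Therefore $\eta(T)>\sqrt{K\delta}$. So there is an interval $D\subseteq[0,T]$ on which $\eta$ passes from $-\sqrt{K\delta}$ to $\sqrt{K\delta}$ while staying between these values.

On $D$ we have $\eta'<0$ wherever $g=K\delta$. The rest of $D$ consists of at most $q$ intervals, one for each value of $\lfloor z(t-1)\rfloor$ in $U$. On each of them $g'=-1+O(\sqrt\delta)$, so each has length $O(\delta)$.

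Consider one of these intervals, with right end $t'$, and let $Q=\eta(t')^2+2\delta$. On it $\eta$ varies by $O(\delta^2)$ and $g(t)\ge(1-O(\sqrt\delta))(t'-t)$. Thus

$$\eta'\le(1+O(\sqrt\delta))\,Q-(2-O(\sqrt\delta))(t'-t).$$

The positive part of the right side has integral at most $(1+O(\sqrt\delta))Q^2/4$. The interval therefore contributes at most $1+O(\sqrt\delta)$ to

$$\int_D\frac{4\eta'\,dt}{(\eta^2+2\delta)^2}=\delta^{-3/2}\kappa_K,\qquad \kappa_K=\int_{-\sqrt K}^{\sqrt K}\frac{4\,ds}{(s^2+2)^2}.$$

We conclude that $T<\infty$ implies

$$\delta^{-3/2}\kappa_K\le q\,(1+O(\sqrt\delta)). \tag{3.5}$$

As $K\to\infty$, $\kappa_K\to\pi/\sqrt2=\sigma^{3/2}$. Given $0<c<\sigma$, choose $K$ with $\kappa_K>c^{3/2}$ and take $\delta=cq^{-2/3}$. For large $q$, (3.5) fails. So $T=\infty$, and $\beta(U)\le\exp(1-cq^{-2/3})$ for every $U$ with $|U|\le q$.

*Proof of the lower bound.* Let $L=(4q/\pi)^{1/3}$. Put $\psi(w)=\sin^4(w/L)$ on $[0,\pi L]$ and $\psi=0$ elsewhere. This is a $C^3$ function. Its square root is the extremal of the one-dimensional Nash inequality [10], which suggested the choice.

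Fix $\varepsilon>0$, and let $\mu$ be the probability density on $[0,\pi]$ proportional to $\sin^2s+\varepsilon$. Choose $0=w_1<\dots<w_q=\pi L$ so that the points $w_k/L$ cut $\mu$ into equal parts. Let $u_k=\exp w_k$. Uniformly in $k$,

$$h_k:=w_{k+1}-w_k=(1+o(1))\frac{L}{q\,\mu(w_k/L)}=O(L^{-2}).$$

Define

$$H(w)=\sup_{\ell\ge0}\ \exp(1-\ell)\int_w^{w+\ell}\psi .$$

The function $\exp(-w)H(w)=\sup_{w'\ge w}\exp(1-w')\int_w^{w'}\psi$ is nonincreasing and vanishes at $w_q$. We may therefore use $P_k=H(w_k)/u_k$ and $P_0=P_1$ in (3.1). Since $u_{k'}P_k\ge\mathrm e\int_{w_k}^{w_{k'}}\psi$ for $k'\ge k\ge1$, we obtain

$$\beta(U)\Big[H(0)+\sum_{k<q}H(w_k)(\exp h_k-1)\Big]\ \ge\ \mathrm e\int\psi=\mathrm e\,\frac{3\pi L}{8}. \tag{3.6}$$

To estimate $H$, put $\chi_r(\ell)=\exp(1-\ell)\ell^r/r!$. Taylor's formula gives, uniformly in $w$,

$$H=\psi+\tfrac12\psi'+\tfrac16\psi''+\rho+O(L^{-3}),$$

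where

$$\rho=\sup_{\ell\ge0}\big[-\psi(1-\chi_1)+\psi'(\chi_2-\tfrac12)+\psi''(\chi_3-\tfrac16)\big].$$

Near $\ell=1$ we have $1-\chi_1\sim(\ell-1)^2/2$ and $\chi_2-\frac12\sim(\ell-1)/2$. Away from $\ell=1$, the function $1-\chi_1$ is bounded below by a positive constant. Hence $(\chi_2-\frac12)^2=O(1-\chi_1)$, and on $(0,\pi L)$

$$0\le\rho=O(\psi'^2/\psi+|\psi''|)=O(L^{-2}).$$

For fixed $s\in(0,\pi)$, the maximizing $\ell$ at $w=Ls$ tends to 1. The same expansions then give

$$L^2\rho(Ls)\ \longrightarrow\ \frac{(4\sin^3s\cos s)^2}{8\sin^4s}=2\sin^2s\cos^2s .$$

The integrals of $\psi'$ and $\psi''$ vanish. By dominated convergence,

$$\int_0^{\pi L}H=\frac{3\pi L}{8}+\frac{\pi/4+o(1)}{L}.$$

Also $H(0)=O(L^{-3})$. By its definition $H$ is Lipschitz with constant $O(1/L)$, so $\sum H(w_k)h_k$ differs from the last integral by $O(L^{-2})$. Finally, $H=\psi+O(1/L)$ gives

$$\sum_{k<q}H(w_k)(\exp h_k-1-h_k)=(1+o(1))\frac{L^2}{2q}\int_0^\pi\frac{\sin^4s}{\mu(s)}\,ds\le\frac{\pi/2+\pi\varepsilon+o(1)}{L}.$$

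Substitution in (3.6) yields

$$\frac{\mathrm e}{\beta(U)}\le1+\frac{2+8\varepsilon/3+o(1)}{L^2}.$$

Since $2L^{-2}=\sigma q^{-2/3}$ and $\varepsilon$ is arbitrary, the proof is complete. ∎

Theorems 2.1 and 3.2 together give the result announced at the beginning.

**Corollary 3.1.** *Over all instances of model A with $m$ centres and any number of users, the supremum of the least attainable overrun is $\mathrm e\,[1-(\sigma+o(1))m^{-2/3}]$ as $m\to\infty$.*

## 4. NUMERICAL EXAMPLE

We take the data of Table 2 in [1]. Plants A and B supply 15,000 t of the required 28,000 t. The rest must come from the extensions A′ and B′ or from the new plant C. Their specific investments are 400, 350 and 450 lei/t, and their capacities are listed below in this order.

The smallest feasible fund, 5,450,000 lei, forces the capacities (4,000; 2,000; 7,000).

To find the optimum with an unlimited fund, add 35 to row A and 20 to row B of the cost table. The column minima become 255, 255, 260, 250, 245, 250, 264, and none is attained in row A′ or B′. The following plan fills A and B and uses only minimal cells:

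- A sends 3,500, 1,000 and 5,500 t to users 3, 5 and 6;
- B sends 2,500 t to each of users 6 and 7;
- C supplies the rest.

By complementary slackness, every cheapest plan uses the capacities (0; 0; 13,000), which cost 5,850,000 lei. Following the optimum solutions from the smallest fund upwards thus costs 8,150,000 lei, an overrun of at least 1.39.

Formula (3.2) gives

$$\beta=\frac{450^2}{350\cdot350+400\cdot50+450\cdot50}=\frac{27}{22}\approx1.227 .$$

This bound holds for any users, capacity bounds and costs with these specific investments. The construction gives the following table. To check it, note that by (2.1) the outputs of the centres with the largest $f_i$ never decrease.

| Ladder | Weight | $f$ | Capacities at the smallest fund | Final capacities |
|---|---|---|---|---|
| 450 | 16/22 | 450; 450; 450 | 0; 0; 13,000 | 0; 0; 13,000 |
| 350, 450 | 3/22 | 800; 350; 800 | 0; 2,000; 11,000 | 0; 2,000; 13,000 |
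| 400, 450 | 3/22 | 400; 400; 850 | 4,000; 2,000; 7,000 | 4,000; 2,000; 13,000 |

The averaged programme invests about 5,768,000 lei at the smallest fund and about 6,259,000 lei at the end. These amounts are 1.06 and 1.07 times the corresponding funds.
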